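\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\xm}{x_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Short Proofs of the Regret Bounds for\\ High-Dimensional Contextual Linear Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Yang and Narisetty (2021) gave a minimax regret lower bound for the sparse contextual linear bandit with margin parameter $\alpha$, and a nearly matching upper bound for an $\ell_1$-confidence ball algorithm. We give short proofs of both. For the upper bound, we observe that the LASSO is accurate once the sample covariance matrix is bounded below on an explicit finite set of vectors. A scalar tail bound and a union bound then replace the analysis of restricted eigenvalues. For the lower bound, one second-moment computation yields both the dimension term and the $\log T$ term. We also correct the statements where this is unavoidable. The original anti-concentration assumption cannot hold in dimension two or more, so we work under a weaker one. Under it, the original form of the upper bound needs the high-dimensional regime when $\alpha<1$, and its constants cannot be uniform as $\alpha\to1$.
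\end{abstract}

\section{Introduction}

A doctor choosing a dose, or a website choosing an advertisement, often has many covariates at hand of which only a few matter. The sparse contextual linear bandit models this situation. In each of $T$ rounds a learner selects one of $K$ feature vectors in $\mathbb R^d$, and the mean reward is a linear function of at most $s_0$ of its coordinates. Guarantees for general linear bandits grow polynomially in $d$ \citep{abbasi}, and say little when $d$ is as large as $T$.

\citet{lyn}, henceforth LYN, showed that random, well-spread features change this picture. Their Theorem~1 bounds the minimax regret below by a multiple of $(\log d)^{\frac{1+\alpha}2}T^{\frac{1-\alpha}2}+\log T$. Their Theorem~2 shows that an optimistic algorithm centered at the LASSO nearly attains this rate without forced sampling. Most of their proof is devoted to a restricted eigenvalue condition for the adaptively chosen design. It uses nets of sparse spheres, an upper bound on a sparse operator norm, sub-exponential concentration and a transfer principle, and it runs this sequence twice. Their lower bound combines a Bayes rule, a Gaussian computation and Fano's inequality, and takes the $\log T$ term from \citet{gz}.

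This paper reproves both theorems, with the same algorithm and the same tuning. For the upper bound, the point is that Maurey's random sparsification of a vector takes only finitely many values. The sample covariance matrix has to be controlled on these values alone, and only from below. For the lower bound, we add a common random vector to all arms. This leaves us free to make the difference between the two best arms a vector of random signs, and the orthogonality of the signs then does the work of Fano's inequality. Beyond elementary probability, we use the Azuma--Hoeffding inequality and, to check that our hard instances are admissible, a bound on sections of the cube.

Section~\ref{sec:form} gives the model, the assumptions and the lower bound. Section~\ref{sec:alg} states the upper bound, discusses earlier work and outlines the arguments. Appendices~\ref{app:lower} and~\ref{app:upper} contain the complete proofs of the two theorems. Appendix~\ref{app:form}, which they do not use, concerns the exact form in which LYN state the upper bound.

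\section{Problem Formulation}\label{sec:form}

In round $t$ the learner sees $X_{1,t},\dots,X_{K,t}\in\mathbb R^d$, where $K\ge2$. These $K$-tuples are independent across rounds, and the arms within a round may be dependent. Using the past and the current features, the learner picks an arm $\hat a_t$ and receives
\[
Y_t=\ip{X_t}{\beta_*}+\epsilon_t,\qquad X_t=X_{\hat a_t,t},\qquad \epsilon_t=\epsilon_{\hat a_t,t}.
\]
The errors $\epsilon_{a,t}$ are independent of each other and of the features, and $\E e^{u\epsilon_{a,t}}\le e^{u^2\sigma^2/2}$ for all real $u$. Let $a_t^*$ maximize $\ip{X_{a,t}}{\beta_*}$. The loss and the gap in round $t$ are
\[
\ell_t=\ip{X_{a_t^*,t}-X_t}{\beta_*},\qquad g_t=\min_{a\ne a_t^*}\ip{X_{a_t^*,t}-X_{a,t}}{\beta_*}.
\]
Note that $\ell_t\ge g_t$ whenever $\hat a_t\neq a_t^*$. We write $r_t=\E\ell_t$ and $R_T=\sum_{t\le T}r_t$.

\subsection{Assumptions}

\begin{assumption}[Rewards]\label{as:1}\
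\begin{enumerate}[label=(\alph*),nosep]
\item $\|\beta_*\|_1\le b$ and $\|\beta_*\|_0\le s_0$, where $s_0\ge1$.
\item For some $C_1,\Delta_*>0$ and $\alpha\in[0,\infty]$, we have $P(g_t\le h)\le\frac12(h/\Delta_*)^\alpha$ whenever $C_1\sqrt{(\log d)/T}\le h\le\Delta_*$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Features]\label{as:2} For all $a$ and $t$, with $\Gamma_t=\{g_t\ge\Delta_*\}$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\|X_{a,t}\|_\infty\le\xm$.
\item $P\big(\ip{X_{a,t}}v^2\le\frac1{2\zeta K}\big)\le\frac1{2K}$ for every unit vector $v$.
\item $\E[\ip{X_{a_t^*,t}}v^2\mid\Gamma_t]\ge\phi_0^2>0$ for every $C^*s_0$-sparse unit vector $v$.
\end{enumerate}
\end{assumption}

As in LYN, $C^*$ is a sufficiently large constant; $C^*\ge1025\xm^2/\phi_0^2$ is enough. Also as in LYN, the features are sub-Gaussian. We fix $\nu$ such that
\begin{equation}\label{eq:nu}
\E\exp\big(\ip{X_{a,t}}v^2/\nu^2\big)\le2\quad\text{for every $C^*s_0$-sparse unit vector $v$}.
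\end{equation}
Part (a) alone already gives \eqref{eq:nu} with $\nu^2=2C^*s_0\xm^2$, which is free of $T$ and $d$.

Assumption~\ref{as:1} is that of LYN. Assumption~\ref{as:2} is weaker than theirs in two respects. First, they also bound the expectation in (c) from above, and the sparse eigenvalues of $\E X_{a,t}X_{a,t}^\top$ from both sides, the upper bound being $\Lambda_0^2$. Second, in place of (b) they require
\begin{equation}\label{eq:orig}
P\big(\ip{X_{a,t}}v^2\le h\big)\le\zeta h\quad\text{for all $h>0$ and all unit vectors $v$}.
\end{equation}
Part (b) is the case $h=1/(2\zeta K)$, the only case that their proof uses. Some weakening is needed for the following reason.

\begin{remark}\label{rem:empty}
No bounded random vector $X$ in dimension $d\ge2$ satisfies \eqref{eq:orig}. Take $v=(\cos U,\sin U,0,\dots,0)$ with $U$ an independent uniform angle. As a function of $U$, $\ip Xv$ is $\sqrt2\xm$-Lipschitz and vanishes at two opposite angles. Hence $P(\ip Xv^2\le h)\ge\sqrt h/(3\xm)$ for $h\le\xm^2$. By Fubini's theorem, for each such $h$ the same holds for some fixed $v$. This contradicts \eqref{eq:orig} when $h$ is small.
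\end{remark}

LYN explain that their condition is meant to cover features whose one-dimensional marginals have bounded densities. Part (b) does cover them: a density bound $D$ gives (b) with $\zeta=8D^2K$.

\subsection{Regret Lower Bound}

Let $\mathcal P_\alpha$ be the class of instances that satisfy Assumptions~\ref{as:1}--\ref{as:2} and \eqref{eq:nu} with $s_0=2$, $b=3/2$, $\Delta_*=1$, $\xm=3$, $\zeta=4K$, $\phi_0^2=1/3$ and a large enough absolute constant $\nu$. The constants $C_1$ and $C^*$ may be arbitrary.

\begin{theorem}\label{thm:lower}
Let $\alpha\in[0,1]$, $K\ge2$, $d\ge2$ and $T\ge2\sigma^2\log d$. There is $C_L>0$, depending only on $\sigma$, such that every policy satisfies
\[
\sup_{\mathcal P_\alpha}R_T\ge C_L\Big((\log d)^{\frac{1+\alpha}2}T^{\frac{1-\alpha}2}+\log T\Big).
\]
\end{theorem}

This is Theorem~1 of LYN, with the empty condition \eqref{eq:orig} repaired. The proof takes no advantage of our weaker assumptions. Its instances satisfy all the eigenvalue conditions of LYN, at every sparsity level, and all their one-dimensional marginals have densities at most $1/\sqrt2$.

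\section{The $\ell_1$-Confidence Ball Algorithm}\label{sec:alg}

\subsection{Description of the Algorithm}

The tuning of LYN is $\lambda_0=2\sqrt2\sigma\xm$, $\tau_0=384\sqrt2s_0\sigma\xm/\phi_0^2$ and, for $t\ge1$,
\[
\lambda_t=\lambda_0\sqrt{\log(dt)/t},\qquad\tau_t=\tau_0\sqrt{\log(dt)/t}=192s_0\lambda_t/\phi_0^2 .
\]
After round $t$ the algorithm computes a LASSO estimator. It then plays the arm with the largest possible reward over the $\ell_1$-ball of radius $\tau_t$ around that estimator:
\begin{align}
\hat\beta_t&\in\arg\min_\beta\Big\{\frac1{2t}\sum_{i\le t}(Y_i-\ip{X_i}\beta)^2+\lambda_t\|\beta\|_1\Big\},\label{eq:lasso}\\
\hat a_{t+1}&\in\arg\max_a\big\{\ip{X_{a,t+1}}{\hat\beta_t}+\tau_t\|X_{a,t+1}\|_\infty\big\}.\label{eq:rule}
\end{align}
The first arm and the rule for breaking ties do not matter.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:1}--\ref{as:2} hold, let $d\ge1$ and $T\ge2$, and put $L=\log(dT)$. The algorithm satisfies
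\[
R_T\le I^\alpha+C\xm bKs_0L+C\frac{\sigma^2\xm^5bs_0^2\zeta^2K^2L}{\Delta_*^2}+C\xm b,
\]
where, with $\Phi=s_0\sigma\xm^2/\phi_0^2$,
\[
I^\alpha=\begin{cases}
\dfrac{C\,\Phi^{1+\alpha}}{(1-\alpha)\Delta_*^\alpha}\,L^{\frac{1+\alpha}2}T^{\frac{1-\alpha}2},&0\le\alpha<1,\\[2ex]
\dfrac{C\,\Phi^2}{\Delta_*}\,L\log T,&\alpha=1,\\[2ex]
\dfrac{C\,\Phi^2}{(\alpha-1)\Delta_*}\,L,&1<\alpha<\infty,\\[1ex]
0,&\alpha=\infty.
\end{cases}
\]
The constant $C$ depends only on $\xm,\nu,\zeta,\phi_0$ and $C_1/\sigma$.
\end{theorem}

As in LYN, $K$ does not appear in the leading term, and the noise-free burn-in term is linear in $s_0$. Their Theorem~2 is written as
\begin{equation}\label{eq:printed}
R_T\le\tilde I^\alpha+C_3\xm b\Lambda_0^2(K\log K)s_0\log d+C_4\frac{\sigma^2\xm^5bs_0^2\zeta^2K^2\log d}{\Delta_*^2}+C_5\xm b\log T,
\end{equation}
with constants free of $T$, $d$ and $\alpha$. For finite $\alpha$, one obtains $\tilde I^\alpha$ from $I^\alpha$ by writing $C_2$ for $C$, dropping the factor $1/(1-\alpha)$, and replacing $L$ by $\log d$ when $\alpha\ne1$. In addition, $\tilde I^\infty=C_2\Phi^2(\log d)/\Delta_*$.

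\begin{corollary}\label{cor}\
\begin{enumerate}[label=(\roman*),nosep]
\item Let Assumptions~\ref{as:1}--\ref{as:2} hold, with $d,T\ge2$. Then \eqref{eq:printed} holds for every $\alpha$ in the high-dimensional regime $\log T=O(\log d)$, and for all $d$ and $T$ if $\alpha\ge1$. The constants are free of $T$ and $d$, and are uniform over $\{\alpha=1\}\cup\{|\alpha-1|\ge\varepsilon\}$ for each $\varepsilon>0$.
\item Under the literal hypotheses of LYN, including \eqref{eq:orig}, the bound \eqref{eq:printed} holds for all $d\ge1$ and $T\ge2$, with constants free of $T$, $d$ and $\alpha$.
\end{enumerate}
\end{corollary}

By Remark~\ref{rem:empty}, the substance is in part (i). It includes the setting of LYN, in which $d$ is of order $T$ or larger. Its two provisos come from the algorithm: Appendix~\ref{app:form} shows by example that \eqref{eq:printed} can fail if either is dropped.

\subsection{Comparisons with Existing Literature}

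\subsubsection{Upper Bounds}

We keep the plan of LYN. A crude estimate, valid for any policy, shows that the best arm is played whenever the gap is large. Those rounds yield a sharper estimate, and the margin condition turns it into a regret bound. Our simplification lies in how the two estimates are proved.

The closest arguments are those of \citet[Lemma~5.1]{oliveira} and \citet[Lemma~2.7]{lm}. They use Maurey's method \citep{pisier} to pass from sparse vectors to general ones, and the variance computation in Appendix~\ref{app:p1} is theirs. Both lemmas start from a bound on \emph{all} sparse vectors, which Lecu\'e and Mendelson obtain from VC theory and LYN from nets. We remove that step by counting the possible Maurey averages, as in the classical use of the method for covering numbers. The scalar lower-tail bound is due to \citet{maurer}, the basic LASSO inequality is standard \citep{bvdg}, and the martingale treatment of the noise follows \citet{bb}.

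Among later works, \citet{crt} analyze Thompson sampling for $d\ge T$ through sparse eigenvalues and the transfer principle, with a leading term that depends on $K$. \citet{lho} need only a compatibility condition on the optimal arm. They analyze a different algorithm by induction over the rounds, and their bound also contains the factor $1/(1-\alpha)$. Entrywise concentration of the sample covariance matrix, as in \citet{oiz}, is another short route to restricted eigenvalues. It costs a burn-in of order $s_0^2\log d$ however small the noise is, and so does not give the term linear in $s_0$ in \eqref{eq:printed}.

\subsubsection{Lower Bounds}

The idea of pairing one known large coefficient with one hidden small coefficient is from LYN. The $\log T$ rate goes back to \citet{gz}, who use the van Trees inequality. For a model with arm-specific parameters and $\alpha=1$, \citet{ls} obtain a lower bound of order $s_0(\log d+\log T)$. They also show that the LASSO is suboptimal there, a phenomenon related to our example in Appendix~\ref{app:form}. Our proof adapts two classical devices: second moments of likelihood ratios, from sparse detection \citep{is}, and integration of a two-point bound over its location \citep{zz}.

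\subsection{Proof Sketch for the Main Results}

\subsubsection{Proof Sketch for Theorem~\ref{thm:lower}}

Perturb the parameter by $\pm\theta$ in one of $k$ coordinates. When the unperturbed rewards of the two best arms nearly tie, the better arm is decided by a fresh random sign in the perturbed coordinate. Lemma~\ref{lem:round} shows that the learner then errs with constant probability, as long as $t\theta^2$ is small compared with $\sigma^2\log(k+1)$. Taking $k=d-1$ gives the dimension term. Taking $k=1$ and $\theta$ of order $t^{-1/2}$ gives $\log T$.

\subsubsection{Proof Sketch for Theorem~\ref{thm:upper}}

Write $\hat\Sigma_t=\frac1t\sum_{i\le t}X_iX_i^\top$ and $M_t=\frac1t\sum_{i\le t}\epsilon_iX_i$. Let $\mathcal W_m$ be the set of vectors $z/\|z\|_2$, where $z\neq0$ is a sum of $m$ signed standard basis vectors, repetitions allowed. Its elements are $m$-sparse, and $|\mathcal W_m|\le(2d)^m$. The first ingredient is deterministic.

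\begin{proposition}\label{prop:lasso}
Let $t\ge2$, $\kappa>0$ and $m\ge128s_0\xm^2/\kappa$. Suppose that $\|M_t\|_\infty\le\frac34\lambda_t$ and that $w^\top\hat\Sigma_tw\ge\kappa$ for all $w\in\mathcal W_m$. Then $\|\hat\beta_t-\beta_*\|_1\le64s_0\lambda_t/\kappa$.
\end{proposition}

To check its hypothesis, we compare $\ip{X_i}w^2$ with two quantities that do not involve the policy:
\[
f_{1,i}(w)=\frac1{2\zeta K}\one\Big\{\min_a\ip{X_{a,i}}w^2>\frac1{2\zeta K}\Big\},\qquad f_{2,i}(w)=\ip{X_{a_i^*,i}}w^2\one_{\Gamma_i}.
\]
The first is always at most $\ip{X_i}w^2$. So is the second, provided that $\ell_i<\Delta_*$. Put
\[
\kappa_1=\frac1{16\zeta K},\qquad\kappa_2=\frac{\phi_0^2}8,\qquad m_k=\lceil128s_0\xm^2/\kappa_k\rceil .
\]
Call the time $t$ \emph{good} if $\|M_t\|_\infty\le\frac34\lambda_t$ and
\begin{equation}\label{eq:good}
\frac1t\sum_{t/2<i\le t}f_{k,i}(w)\ge\kappa_k\qquad\text{for $k=1,2$ and all $w\in\mathcal W_{m_k}$}.
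\end{equation}

\begin{proposition}\label{prop:good}
Let Assumption~\ref{as:2} hold, and let $P(\Gamma_i)\ge\frac12$ for all $i\le T$. There is $n_0\le CKs_0L$, with $C$ as in Theorem~\ref{thm:upper}, such that $P(t\text{ is not good})\le4t^{-9/4}$ for $n_0<t\le T$.
\end{proposition}

The threshold $\frac34\lambda_t$, in place of the usual $\frac12\lambda_t$, makes the exponent larger than $2$. The last bad time therefore has mean at most $n_0+O(1)$. After that time the argument is deterministic and consists of two applications of Proposition~\ref{prop:lasso}.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The instances.} Number the coordinates $0,\dots,d-1$. In each round draw, all independently, a uniform vector $W\in[-1,1]^d$, uniform signs $Z_1,\dots,Z_{d-1}$, and a variable $Z_0\in[-1,1]$ whose law is chosen below. With $Z=(Z_0,\dots,Z_{d-1})$, the features are
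\[
X_{1,t}=W+Z,\qquad X_{2,t}=W-Z,\qquad X_{a,t}=W-2e_0\quad(a\ge3).
\]
The noise is $N(0,\sigma^2)$. The parameter lies in
\[
\mathcal M=\{e_0+\vartheta e_u:\ 1\le u<d,\ |\vartheta|\le\tfrac12\},
\]
and we write $r_t(\beta)$ for the regret in round $t$ under $\beta$. Since $|\ip Z\beta|\le3/2$, arms 1 and 2 are the two best. Set $\eta_t=1$ if arm 1 is played and $\eta_t=-1$ otherwise. Then
\begin{equation}\label{eq:loss}
g_t=2|\ip Z\beta|,\qquad\ell_t\ge|\ip Z\beta|-\eta_t\ip Z\beta\ge0 .
\end{equation}

We check the margin condition below, for all $h\in(0,1]$; it gives $P(\Gamma_t)\ge\frac12$. The other conditions hold for any law of $Z_0$. Each feature vector has independent coordinates in $[-3,3]$, all centered except possibly one, so \eqref{eq:nu} holds with an absolute $\nu$ by Hoeffding's inequality. We have $\E WW^\top=I/3$ and $\E ZZ^\top\preceq I$, and $W$ is centered and independent of $Z$, which determines $\Gamma_t$ and $a_t^*$. So the second-moment matrix of each arm, and that of the best arm given $\Gamma_t$, have all eigenvalues in $[\frac13,\frac{13}3]$. Finally, every hyperplane section of a unit cube has volume at most $\sqrt2$ \citep{ball}. For a unit vector $v$, the density of $\ip Wv$, and hence of $\ip{X_{a,t}}v$, is thus at most $1/\sqrt2$. This gives Assumption~\ref{as:2}(b) with $\zeta=4K$.

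\begin{lemma}\label{lem:round}
Fix a round $t$, an integer $1\le k<d$ and $\theta>0$ with $8t\theta^2\le\sigma^2\log(k+1)$. Suppose that $\gamma\pm\theta e_u\in\mathcal M$ for $1\le u\le k$, and that the event $H=\{|\ip Z\gamma|\le\theta/10\}$ is independent of $(Z_1,\dots,Z_k)$. Then every policy satisfies
\[
\frac1{2k}\sum_{u=1}^k\big[r_t(\gamma+\theta e_u)+r_t(\gamma-\theta e_u)\big]\ge\frac{\theta P(H)}8 .
\]
\end{lemma}

\begin{proof}
Here $Z$ and $H$ refer to round $t$, and $\E$ is expectation under $\gamma$. The likelihood ratio of the first $t-1$ rounds under $\gamma\pm\theta e_u$ against $\gamma$ is
\[
Q_u^\pm=\prod_{i<t}\exp\Big(\pm\frac{\theta\ip{X_i}{e_u}\epsilon_i}{\sigma^2}-\frac{\theta^2\ip{X_i}{e_u}^2}{2\sigma^2}\Big),\qquad\epsilon_i=Y_i-\ip{X_i}\gamma .
\]
Given the past and $X_i$, the $i$th factor has mean $1$ and second moment $\exp(\theta^2\ip{X_i}{e_u}^2/\sigma^2)\le e^{4\theta^2/\sigma^2}$. Therefore
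\[
\E(Q_u^\pm-1)^2\le\sqrt{k+1}-1=\frac k{\sqrt{k+1}+1}\le\frac{4k}9 .
\]
By the triangle inequality in $L^2$, $D_u=(Q_u^+-Q_u^-)/2$ also satisfies $\E D_u^2\le4k/9$.

Under $\gamma\pm\theta e_u$, \eqref{eq:loss} gives $\ell_t\ge\theta(\frac45\mp\eta_tZ_u)\one_H$. After a change of measure, the average in the lemma is at least
\[
\theta\,\E\big[(\tfrac45-\eta_tG)\one_H\big],\qquad G=\frac1k\sum_{u=1}^kD_uZ_u .
\]
The signs $Z_1,\dots,Z_k$, the event $H$ and the past are mutually independent. So $G$ is independent of $H$, and $\E G^2=k^{-2}\sum_u\E D_u^2\le\frac49$. It follows that $\E[\eta_tG\one_H]\le P(H)\E|G|\le\frac23P(H)$. Since $\frac45-\frac23>\frac18$, the lemma follows.
\end{proof}

\paragraph{The dimension term.} Let $\theta=\sigma\sqrt{(\log d)/(8T)}\le\frac14$. Let $Z_0=0$ with probability $\theta^\alpha/2$, and $Z_0=1$ otherwise. Under $e_0\pm\theta e_u$ the gap is $2\theta$ if $Z_0=0$, and at least $3/2$ otherwise. Hence $P(g_t\le h)\le h^\alpha/2$ for $0<h\le1$. Apply Lemma~\ref{lem:round} in every round with $\gamma=e_0$ and $k=d-1$, so that $H=\{Z_0=0\}$. Summing over $t$, one of these $2k$ instances has
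\[
R_T\ge\frac{T\theta^{1+\alpha}}{16}=\frac1{16}\Big(\frac\sigma{\sqrt8}\Big)^{1+\alpha}(\log d)^{\frac{1+\alpha}2}T^{\frac{1-\alpha}2}.
\]

\paragraph{The horizon term.} Let $Z_0$ be uniform on $[-1,1]$, and let $\beta_\vartheta=e_0+\vartheta e_1$ with $|\vartheta|\le\frac12$. Then $P(g_t\le h)\le h/2\le h^\alpha/2$ for $0<h\le1$. Put $c=\min(1,\sigma)/4$. In round $t$, apply Lemma~\ref{lem:round} with $k=1$, $\theta=c/\sqrt t$ and $\gamma=\beta_\vartheta$, where $|\vartheta|\le\frac14$. This is allowed because $P(H\mid Z_1)=\theta/10$ for both values of $Z_1$. We get
\[
r_t(\beta_{\vartheta+\theta})+r_t(\beta_{\vartheta-\theta})\ge\frac{c^2}{40t}.
\]
Integration over $|\vartheta|\le\frac14$ gives $\int_{-1/2}^{1/2}r_t(\beta_\vartheta)\,d\vartheta\ge c^2/(160t)$. Summing over $t$, some $\beta_\vartheta$ has $R_T\ge(c^2/160)\log T$.

The supremum over $\mathcal P_\alpha$ is at least the average of the two bounds.\qed

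\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Proof of Proposition~\ref{prop:lasso}}\label{app:p1}

Drop the index $t$. Let $S$ be the support of $\beta_*$, and assume that $\delta=\hat\beta-\beta_*\ne0$. Comparing the objective \eqref{eq:lasso} at $\hat\beta$ and at $\beta_*$ gives
\begin{equation}\label{eq:basic}
\tfrac12\delta^\top\hat\Sigma\delta\le\tfrac34\lambda\|\delta\|_1+\lambda\big(\|\beta_*\|_1-\|\hat\beta\|_1\big).
\end{equation}
Since $\|\beta_*\|_1-\|\hat\beta\|_1\le2\|\delta_S\|_1-\|\delta\|_1$, it follows that
\begin{equation}\label{eq:cone}
\delta^\top\hat\Sigma\delta+\tfrac12\lambda\|\delta\|_1\le4\lambda\sqrt{s_0}\|\delta\|_2 .
\end{equation}
In particular, $v=\delta/\|\delta\|_1$ satisfies $\|v\|_2^2\ge1/(64s_0)$.

Keeping the data fixed, let $z$ be the average of $m$ independent vectors, each equal to $\operatorname{sign}(v_j)e_j$ with probability $|v_j|$. Then $\E z=v$, and $z$ is always a multiple of an element of $\mathcal W_m$. Hence
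\[
\kappa\|v\|_2^2\le\kappa\,\E\|z\|_2^2\le\E z^\top\hat\Sigma z=\Big(1-\frac1m\Big)v^\top\hat\Sigma v+\frac1m\sum_j|v_j|\hat\Sigma_{jj}\le v^\top\hat\Sigma v+\frac{\xm^2}m .
\]
The last term is at most $\kappa/(128s_0)\le\frac\kappa2\|v\|_2^2$, so $\delta^\top\hat\Sigma\delta\ge\frac\kappa2\|\delta\|_2^2$. Now \eqref{eq:cone} gives $\|\delta\|_2\le8\lambda\sqrt{s_0}/\kappa$ and $\|\delta\|_1\le8\sqrt{s_0}\|\delta\|_2\le64s_0\lambda/\kappa$.\qed

\subsection{Proof of Proposition~\ref{prop:good}}

Each coordinate of $tM_t$ is a martingale with conditionally $\sigma\xm$-sub-Gaussian increments. By the Azuma--Hoeffding inequality,
\begin{equation}\label{eq:noise}
P\big(\|M_t\|_\infty>\tfrac34\lambda_t\big)\le2d\exp\Big(-\frac{9t\lambda_t^2}{32\sigma^2\xm^2}\Big)=2d(dt)^{-9/4}\le2t^{-9/4}.
\end{equation}

Fix $k$ and $w\in\mathcal W_{m_k}$, and put $\mu=4\kappa_k$. The variables $f_i=f_{k,i}(w)$ are independent and nonnegative, and
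\[
\E f_i\ge\mu,\qquad\E f_i^2\le\rho_k\mu^2,\qquad\text{where }\rho_1=4,\quad\rho_2=8K\nu^4/\phi_0^4 .
\]
For $k=1$ this follows from Assumption~\ref{as:2}(b) and a union bound over the arms. For $k=2$, note that $\phi_0\le\xm$, so $m_2\le C^*s_0$. The first bound then follows from Assumption~\ref{as:2}(c) and $P(\Gamma_i)\ge\frac12$. The second follows from \eqref{eq:nu}, which gives $\E f_i^2\le\sum_a\E\ip{X_{a,i}}w^4\le2K\nu^4$.

Take $u=1/(2\rho_k\mu)$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
\[
\E e^{u(\mu/2-f_i)}\le\exp\big(-u\mu/2+u^2\rho_k\mu^2/2\big)=e^{-1/(8\rho_k)}.
\]
The sum in \eqref{eq:good} has at least $t/2$ terms. If the inequality there fails for $w$, then $\sum_i(\mu/2-f_i)>0$. By Markov's inequality this has probability at most $e^{-t/(16\rho_k)}$.

Set $n_0=16L\max_k\rho_k(m_k+3)$, which is at most $CKs_0L$. We have $|\mathcal W_{m_k}|\le(2d)^{m_k}\le e^{m_kL}$. For $n_0<t\le T$, a union bound therefore shows that \eqref{eq:good} fails with probability at most $2e^{-3L}\le2t^{-3}$. Together with \eqref{eq:noise}, this proves the claim.\qed

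\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:main}

Put
\[
A=\max(8\xm\tau_0,C_1),\qquad B=A+2048\zeta Ks_0\xm\lambda_0,\qquad n=\big\lceil\max(n_0,B^2L/\Delta_*^2)\big\rceil,
\]
and $\xi_t=A\sqrt{L/t}$. We show that
\begin{equation}\label{eq:master}
R_T\le4\xm b(n+21)+\frac12\sum_{n<t<T}\xi_t(\xi_t/\Delta_*)^\alpha .
\end{equation}
Every loss is at most $2\xm b$, so we may assume that $T>n$. Then $C_1\sqrt{(\log d)/T}\le\xi_t<\Delta_*$ for $n<t\le T$. The margin condition thus applies at each such $\xi_t$, and also at $\Delta_*$, where it gives $P(\Gamma_i)\ge\frac12$.

Let $N$ be the last time in $(n,T]$ that is not good, with $N=n$ if there is none. By Proposition~\ref{prop:good},
\[
\E N\le n+4\sum_{t\ge1}t^{-5/4}\le n+20 .
\]
Comparing the chosen arm with the best arm in \eqref{eq:rule} gives
\begin{equation}\label{eq:step}
\ell_{t+1}\le2\xm\big(\|\hat\beta_t-\beta_*\|_1+\tau_t\big).
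\end{equation}

First let $N<t\le T$. Since $t$ is good and $\ip{X_i}w^2\ge f_{1,i}(w)$, Proposition~\ref{prop:lasso} applies with $\kappa_1$. It gives $\|\hat\beta_t-\beta_*\|_1\le1024\zeta Ks_0\lambda_t$, so
\begin{equation}\label{eq:crude}
2\xm\big(\|\hat\beta_t-\beta_*\|_1+\tau_t\big)\le B\sqrt{L/t}<\Delta_* .
\end{equation}

Next let $2N+2\le t<T$. Every $i\in(t/2,t]$ has $i-1>N$, so $\ell_i<\Delta_*$ by \eqref{eq:step} and \eqref{eq:crude}. The best arm is therefore played if $\Gamma_i$ occurs, and $\ip{X_i}w^2\ge f_{2,i}(w)$. Proposition~\ref{prop:lasso} now applies with $\kappa_2$ and gives $\|\hat\beta_t-\beta_*\|_1\le512s_0\lambda_t/\phi_0^2\le3\tau_t$. By \eqref{eq:step}, $\ell_{t+1}\le8\xm\tau_t\le\xi_t$. A nonzero loss is at least the gap, so on every sample path
\[
\sum_{t\le T}\ell_t\le2\xm b(2N+2)+\sum_{n<t<T}\xi_t\one\{g_{t+1}\le\xi_t\}.
\]
Taking expectations and using the margin condition proves \eqref{eq:master}.

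We have $A\le C\Phi$ and $B\le C\sigma\xm^2s_0\zeta K$. So the first term of \eqref{eq:master} is bounded by the last three terms in the theorem. The second term vanishes if $\alpha=\infty$. Otherwise it is at most
\[
\frac{(A^2L)^{\frac{1+\alpha}2}}{2\Delta_*^\alpha}\int_n^Ty^{-\frac{1+\alpha}2}\,dy .
\]
The integral is at most $2T^{\frac{1-\alpha}2}/(1-\alpha)$ if $\alpha<1$, at most $\log T$ if $\alpha=1$, and at most $2n^{\frac{1-\alpha}2}/(\alpha-1)$ if $\alpha>1$. In the last case use $n\ge A^2L/\Delta_*^2$. Each case gives $I^\alpha$.\qed

\begin{remark}
When $\xm$ is much larger than $\nu$, one can replace $\xm^2$ by $\nu^2\log(6K)$ in $m_k$, and hence in the requirement on $C^*$. Indeed, Proposition~\ref{prop:lasso} uses $\xm^2$ only as a bound on the diagonal of $\hat\Sigma_t$. By \eqref{eq:nu}, $\E\exp(\sum_{i\le t}\max_a\ip{X_{a,i}}{e_j}^2/\nu^2)\le(2K)^t$. So the diagonal is at most $\nu^2\log(6K)$ except with probability $d3^{-t}$, and this condition can be added to the definition of a good time. Then $n_0$ is of order $(K\log K)s_0L$, as in \eqref{eq:printed}, with a constant depending only on $\zeta\nu^2$ and $\nu/\phi_0$.
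\end{remark}

\section{The Original Form of the Upper Bound}\label{app:form}

\subsection{Proof of Corollary~\ref{cor}}

(i) If $\log T\le c\log d$, substitute $L\le(1+c)\log d$ in Theorem~\ref{thm:upper}. This introduces no dependence of the constants on $s_0$, $K$, $b$ or $\Delta_*$. For $\alpha\ge1$ and arbitrary $T$, write $L=\log d+\log T$ and move the surplus multiples of $\log T$ into the last term of \eqref{eq:printed}. The resulting $C_5$ is free of $T$ and $d$.

(ii) By Remark~\ref{rem:empty} we have $d=1$. In the notation of Appendix~\ref{app:main}, $n=O(\log T)$, and we may assume that $T>n$. Since $P(\Gamma_t)>0$, we have $\Delta_*\le2\xm|\beta_*|$. For $t>N$, \eqref{eq:crude} then gives $|\hat\beta_t-\beta_*|+\tau_t<|\beta_*|$. Both slopes of $z\mapsto z\hat\beta_t+\tau_t|z|$ thus have the sign of $\beta_*$, and a best arm is played. Hence $R_T\le2\xm b(\E N+1)=O(\log T)$, uniformly in $\alpha$.\qed

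\subsection{Necessity of the Provisos}

Let $\alpha\in[\frac12,2]$ and $d\ge2$. Use the features and constants of Appendix~\ref{app:lower} with $K=2$ and $\beta_*=e_0$, but take $Z=(-V,Z_1,0,\dots,0)$, where $P(V\le h)=h^\alpha$ on $[0,1]$. Arm 2 is best and the gap is $2V$, so the margin condition holds with $\Delta_*=\frac12$. The other conditions hold as before.

Let $t\ge2$ and $\tau_t\le1$. By \eqref{eq:noise}, with probability at least $\frac12$ we have $\|M_t\|_\infty\le\frac34\lambda_t$, and then \eqref{eq:basic} gives $\|\hat\beta_t\|_1\le7$. Given the past and $V$, the draws of round $t+1$ satisfy $Z_1\ip{\hat\beta_t}{e_1}\ge0$ and $W_1Z_1\ge\frac12$ with probability at least $\frac18$. If also $V<\tau_t/56$, then $\|W+Z\|_\infty\ge\frac32$ and $\|W-Z\|_\infty\le\frac54$. The index of arm 1 in \eqref{eq:rule} then exceeds that of arm 2 by at least $\tau_t/4-14V>0$. Therefore, for an absolute $c>0$,
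\[
r_{t+1}\ge\tfrac1{16}\E\big[2V\one\{V<\tau_t/56\}\big]\ge c\,\tau_t^{1+\alpha}.
\]
Sum this over $\sqrt T\le t<T$ for large $T$.
\begin{itemize}
\item For $d=2$ and $\alpha=\frac12$, we get $R_T=\Omega(T^{1/4}(\log T)^{3/4})$, while \eqref{eq:printed} would give $O(T^{1/4})$. So $L$ cannot in general be replaced by $\log d$.
\item For $d=T$ and $\alpha=1-1/\log T$, and also for $d=2$ and $\alpha=1+1/\log T$, we get $R_T=\Omega(\log^2T)$. With constants free of $\alpha$, \eqref{eq:printed} would give $O(\log T)$. So the constants cannot stay bounded as $\alpha\to1$ from either side.
\end{itemize}

\end{document}
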